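\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{paralist}
\usepackage{indentfirst}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\DP}{\Delta_{\PP}}
\newcommand{\DQ}{\Delta_{\QQ}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\indicator}[1]{\mathbf{1}_{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Paths and stars are extremal in the tree search game\\ with one or two random players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the tree search game of Boppana and Lewis, two players take turns guessing a hidden, uniformly random vertex of a tree with $n$ vertices. Each wrong guess reveals the direction in which the hidden vertex lies, and the first correct guess wins. Boppana and Lewis conjectured that paths and stars give the extreme winning probabilities when one player guesses at random, and also when both do. We prove these two conjectures.

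Against a random opponent, an optimal player does worst on the path. This raises the asymptotic lower bound on that player's winning probability from $9/16$ to the sharp value $(1+\ee^{-2})/2$. Between two random players, the first wins with probability at least $1/2$ and, for $n \ge 3$, at most $1/2 + 1/(6n)$; the previous bounds were $13/30$ and $17/30$. The lower bound $1/2$ holds even for each fixed position of the hidden vertex.
\end{abstract}

\section{Introduction}

The \emph{tree search game} is played on a tree~$T$ with $n$~vertices, one of which is a hidden \emph{target} chosen uniformly at random. Two players guess vertices in turn, and whoever names the target wins. After a wrong guess~$v$, the component of $T \smallsetminus v$ containing the target is announced, and play continues on that component. On a path this is the familiar game of ``higher or lower.'' The game was introduced by Boppana and Lewis~\cite{BL}, who built on the search model of Onak and Parys~\cite{OP}.

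Boppana and Lewis solved the game between two optimal players, where the outcome depends only on~$n$. The shape of the tree matters once there is a \emph{random player}, who guesses uniformly among the remaining vertices. For an optimal player facing a random one, they computed the winning probabilities on paths and stars, which tend to $(1+\ee^{-2})/2 \approx 0.5677$ and to $2/3$. They proved that the star is the best tree for the optimal player, obtained the asymptotic lower bound $9/16 = 0.5625$, and conjectured that the path is the worst tree \cite[Conjecture~4.9]{BL}. For two random players, they placed the first player's winning probability between $13/30$ and $17/30$ for $n \ge 2$, and conjectured that it is least on the star and greatest on the path \cite[Conjecture~5.3]{BL}. They checked both conjectures for $n \le 20$. More tentatively, they conjectured that the first of two random players wins at least half the time for every fixed target \cite[Section~6.4]{BL}. Andrews~\cite{And} later studied the mis\`ere version of the game, but we know of no subsequent improvement of the bounds above.

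We prove all three conjectures. Against a random opponent, the path minimizes the optimal player's winning probability whichever player starts, and it is the only minimizer for $n \ge 5$ (Theorem~\ref{thm:semi}). For two random players and $n \ge 3$, the probability $\RR(T)$ of a first-player win satisfies
\[
  \frac12 + \frac{1}{2n^2}\cdot\indicator{n \text{ is odd}} \;\le\; \RR(T) \;\le\; \frac12 + \frac{1}{6n},
\]
and we find all trees attaining either bound (Corollary~\ref{cor:random}). Thus the game between random players is asymptotically fair, uniformly over all trees. For a fixed target, the first random player wins with probability between $\frac12$ and $\frac12+\frac1{2n}$ (Theorem~\ref{thm:fixed}).

The difficulty with two random players is a minus sign: the natural recurrence turns upper bounds into lower bounds and conversely, and accuracy is lost at each step. Our main tool is a different recurrence, with positive coefficients, in which one deletes two edges and keeps the part of the tree between them. With one random player, we refine the induction of~\cite{BL} by carrying along a quantitative advantage for trees that are not paths.

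Section~\ref{sec:background} fixes terminology and collects some facts about trees. Section~\ref{sec:semi} treats one random player and Section~\ref{sec:random} treats two; these sections are independent of each other. Section~\ref{sec:questions} lists some remaining problems.

\section{Background and notation}
\label{sec:background}

Trees are finite and nonempty. The \emph{order} $|T|$ is the number of vertices of~$T$, and we call a tree \emph{even} or \emph{odd} according to its order. A \emph{leaf} has degree~$1$ and a \emph{branch vertex} has degree at least~$3$. We write $P_n$ and $S_n$ for the path and the star of order~$n$.

Deleting an edge of~$T$ leaves two components, the \emph{sides} of that edge. A side of any edge is a \emph{limb} of~$T$. As $v$ ranges over the vertices, the components of $T \smallsetminus v$ run through the limbs, each exactly once. Following~\cite{BL}, let $\ell_k(T)$ count the limbs of order~$k$, so that $\ell_1(T)$ counts the leaves. A sum $\sum_X$ with no stated range is over the limbs of~$T$.

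\begin{lemma}[{\cite[Lemma~2.1]{BL}}] \label{lem:limbs}
A tree $T$ of order~$n$ has $2(n-1)$ limbs, of total order $n(n-1)$. Moreover, $\ell_k(T) \le \ell_1(T)$ for all~$k$.
\end{lemma}

A \emph{double cut} is an unordered pair of distinct edges, so there are $\binom{n-1}{2}$ double cuts. Deleting the two edges leaves three components. The one that meets both edges is the \emph{middle}, and the other two, which are limbs, are the \emph{ends}. In a sum $\sum_{\text{cuts}}$ over the double cuts of~$T$, the middle is denoted by~$M$ and the ends by $Y$ and~$Z$. If two limbs are neither nested nor disjoint, then they cover~$T$, and their intersection is the middle of the double cut formed by their edges.

Suppose that $T$ is not a path. After all branch vertices are deleted, each leaf of~$T$ lies in its own component, which we call a \emph{leg}. The \emph{length} of a leg is its order. There are $\ell_1(T) \ge 3$ legs. A leg of length~$j$ contains one limb of each order $1, \dots, j$, and these account for all limbs that contain no branch vertex of~$T$. A tree with exactly three leaves has a single branch vertex; we denote it by $S_{a,b,c}$, where $a,b,c$ are the lengths of its legs.

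Call a tree \emph{favorable} if it is not a path and at least one of the following holds: it has a leg of length~$1$, it has no leg of length~$2$, or it has at least two legs of length~$3$. The next two lemmas are needed in Section~\ref{sec:semi}.

\begin{lemma} \label{lem:favorable}
If $T$ is not a path and $|T| \ge 5$, then $T \smallsetminus v$ is favorable for some leaf~$v$.
\end{lemma}

\begin{proof}
Deleting the leaf of a leg of length at least~$2$ shortens that leg and changes no other. If there is a leg of length~$2$, shorten it. Failing that, if there is a leg of length at least~$4$, shorten it; the result has no leg of length~$2$. Failing that, if there is a leg of length~$3$, shorten it. The other legs, of which there are at least two, all have length $1$ or~$3$, so the result is favorable.

In the remaining case every leg has length~$1$. If $T$ is a star, delete any leaf. Otherwise two leaves have different neighbors, and when one is deleted the other is still a leg of length~$1$.
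\end{proof}

Let $\sigma(T)$ be the sum of $1/(|X|-1)$ over those limbs~$X$ of~$T$ that are not paths.

\begin{lemma} \label{lem:sigma}
Let $T$ be a tree of order $n \ge 7$ with $L$ leaves.
\begin{enumerate}[(a)]
\item If $L \ge 4$, then $\sigma(T) \ge 1$.
\item If $L = 4$ and $n \ge 8$, then $\sigma(T) \ge \frac{24}{23}$.
\item If $L = 3$, then $\sigma(T) \ge \frac{6(n-4)}{5(n-1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $L \ge 4$ and that both sides of some edge are paths. Then each side contains two leaves of~$T$, and the endpoints of the edge are exactly the branch vertices of~$T$. There is at most one such edge, so at least $n-2$ limbs are not paths. Each contributes at least $1/(n-2)$, which proves~(a). If $L=3$, then each of the $n-4$ edges not incident with the branch vertex has a side that is not a path.

Now take $N$ limbs $X_0, \dots, X_{N-1}$ that are not paths, listed by nonincreasing order. Lemma~\ref{lem:limbs} gives $|X_i| - 1 \le n - 2 - \lfloor i/L \rfloor$. The mean of $i \bmod L$ over $0 \le i < N$ is at most $(L-1)/2$, so the mean of $\lfloor i/L \rfloor$ is at least $(N-L)/(2L)$. By the inequality between arithmetic and harmonic means,
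\[
  \sigma(T) \ge \frac{N}{n - 2 - (N-L)/(2L)} \, .
\]
For $L=4$ and $N=n-2$ this bound is $8(n-2)/(7n-10)$, which increases with~$n$ and gives~(b). For $L=3$ and $N=n-4$ it gives~(c).
\end{proof}

\section{An optimal player against a random player}
\label{sec:semi}

Let $\PP(T)$ and $\QQ(T)$ be the probabilities that an optimal player beats a random player on~$T$ when moving first and second, respectively. Let $n = |T|$. Conditioning on the first guess gives
\begin{equation} \label{eq:PQ}
  n\PP(T) \ge 1 + (n-1)\QQ(T \smallsetminus v) \quad \text{for every leaf } v,
  \qquad
  n^2 \QQ(T) = \sum_X |X| \, \PP(X).
\end{equation}
Put $\pi_n = n\PP(P_n)$. Boppana and Lewis \cite[Lemma~4.3 and Theorem~4.8]{BL} proved that
\begin{equation} \label{eq:pi}
  \pi_n = \frac n2 - \frac{(-2)^n}{n!} + \frac{n+2}{2} \sum_{j=0}^n \frac{(-2)^j}{j!}
\end{equation}
and that the inequality in~\eqref{eq:PQ} is an equality for paths. To compare $T$ with a path, define
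\begin{gather*}
  \DP(T) = n\bigl(\PP(T) - \PP(P_n)\bigr), \qquad
  \DQ(T) = n^2\bigl(\QQ(T) - \QQ(P_n)\bigr), \\
  \Gamma(T) = \sum_X \pi_{|X|} - 2\sum_{k=1}^{n-1} \pi_k \, .
\end{gather*}
Subtracting the relations for~$P_n$ from~\eqref{eq:PQ}, we obtain
\begin{align}
  \DP(T) &\ge \frac{\DQ(T \smallsetminus v)}{n-1} \quad \text{for every leaf } v, \label{eq:DP} \\
  \DQ(T) &= \Gamma(T) + \sum_X \DP(X). \label{eq:DQ}
\end{align}
If $\Gamma$ were always nonnegative, the minimality of paths would follow at once. It is not: we will see that $\Gamma(S_{2,2,2}) = -\frac{2}{15}$. We first bound the possible deficit, and then show that the sum in~\eqref{eq:DQ} makes up for it.

\subsection{The contribution of the legs}

As in the proof of \cite[Theorem~4.12]{BL}, we separate a linear term from a small correction and estimate the correction by counting limbs. Let
\[
  \varepsilon_k = \pi_k - \frac{1+\ee^{-2}}{2} \, k - \ee^{-2}
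  \qquad \text{and} \qquad
  \eta_k = \varepsilon_1 + \dots + \varepsilon_k \, .
\]
Table~\ref{table:eps} lists the first eight values.

\begin{table}[ht]
\[
\begin{array}{c|cccccccc}
  k & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 \\ \hline
  \pi_k & 1 & 1 & 2 & 7/3 & 3 & 53/15 & 37/9 & 491/105 \\
  \varepsilon_k & .29700 & -.27067 & .16166 & -.07267 & .02633 & -.00801 & .00210 & -.00049 \\
  \eta_k & .29700 & .02633 & .18799 & .11532 & .14164 & .13363 & .13574 & .13525
\end{array}
\]
\caption{Exact values of $\pi_k$, and values of $\varepsilon_k$ and $\eta_k$ rounded to five places}
\label{table:eps}
\end{table}

\begin{lemma} \label{lem:tail}
We have $\sum_{k \ge 9} |\varepsilon_k| < 0.0002$.
\end{lemma}

\begin{proof}
By the alternating series estimate, $\sum_{j>k} (-2)^j/j! = \rho \, (-2)^{k+1}/(k+1)!$ for some $\rho$ with $k/(k+2) \le \rho \le 1$. Substituting in~\eqref{eq:pi} gives
\[
  \varepsilon_k = \frac{(-2)^k}{(k+1)!} \bigl( (k+2)\rho - (k+1) \bigr),
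\]
so $|\varepsilon_k| \le 2^k/(k+1)!$. The sum over $k \ge 9$ is therefore at most $\frac{2^9}{10!} \cdot \frac{1}{1 - 2/11} < 0.0002$.
\end{proof}

Give a leg the weight $0.215$, $0.017$, $0.178$, or $0.106$ according as its length is $1$, $2$, $3$, or at least~$4$. Let $\omega(T)$ be the total weight of the legs of~$T$.

\begin{lemma} \label{lem:Gamma}
If $T$ is not a path and has order $n \ge 7$, then $\Gamma(T) \ge \omega(T) - 0.272$. If in addition some limb of~$T$ is isomorphic to~$S_4$, then $\Gamma(T) > \frac15$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:limbs}, the linear parts of the two sums defining $\Gamma(T)$ cancel, so
\[
  \Gamma(T) = \sum_X \varepsilon_{|X|} - 2\eta_{n-1} \, .
\]
Table~\ref{table:eps} and Lemma~\ref{lem:tail} give $2\eta_{n-1} < 0.272$. The limbs inside a leg of length~$j$ contribute~$\eta_j$. Every other limb contains a branch vertex of~$T$ and so has order at least~$3$. Those of order~$3$ contribute positively. The negative terms $\varepsilon_k$ with $k \ge 5$ sum to more than $-0.009$, so by Lemma~\ref{lem:limbs} those of order at least~$5$ contribute at least $-0.009\,\ell_1(T)$. Hence
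\begin{equation} \label{eq:Gamma}
  \Gamma(T) \ge \sum_{\text{legs } J} \bigl(\eta_{|J|} - 0.009\bigr) - 0.0727\, t - 0.272,
\end{equation}
where $t$ counts the limbs of order~$4$ that contain a branch vertex of~$T$.

If such a limb contains the branch vertex~$y$, then it contains at least two whole components of $T \smallsetminus y$. One of them is a single vertex, and hence is a leg of length~$1$. Since $n \ge 7$, two distinct limbs of order~$4$ either are disjoint or meet in a middle of order~$1$, which is a vertex of degree~$2$. In particular, they share no leaf of~$T$. Thus $t$ is at most the number of legs of length~$1$. The first claim now follows from~\eqref{eq:Gamma}, because
\[
  \eta_1 > 0.215 + 0.009 + 0.0727, \quad \eta_2 > 0.026, \quad \eta_3 > 0.187, \quad \eta_j > 0.115 \ \ (j \ge 4).
\]

A limb isomorphic to~$S_4$ contains at least two legs of length~$1$. If there is such a limb, then $t$ is strictly less than the number of legs of length~$1$, and $\omega(T) \ge 2(0.215) + 0.017 = 0.447$. So $\Gamma(T) \ge 0.447 + 0.0727 - 0.272 > \frac15$.
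\end{proof}

\subsection{General trees}

We can now show that the path is the worst tree for the optimal player.

\begin{theorem} \label{thm:semi}
Every tree $T$ of order~$n$ satisfies $\PP(T) \ge \PP(P_n)$ and $\QQ(T) \ge \QQ(P_n)$. If $T$ is not a path, then $\QQ(T) > \QQ(P_n)$, and if also $n \ge 5$, then
\[
  \PP(T) \ge \PP(P_n) + \frac{1}{5n(n-1)} \, .
\]
\end{theorem}

\begin{proof}
We use induction on~$n$, and prove along with the theorem that
\begin{equation} \label{eq:fav}
  \DQ(T) \ge \tfrac15 \quad \text{if $T$ is favorable.}
\end{equation}
There is nothing to prove for paths, so let $T$ be a tree that is not a path. The induction hypothesis and~\eqref{eq:DP} give $\DP(T) \ge 0$. If $n \ge 5$, the leaf supplied by Lemma~\ref{lem:favorable} gives $\DP(T) \ge \frac{1}{5(n-1)}$. This proves the statements about~$\PP$. It remains to prove~\eqref{eq:fav} and the inequality $\DQ(T) > 0$. By~\eqref{eq:DQ} and induction, $\DQ(T) \ge \Gamma(T)$.

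We start with small trees. An edge whose sides have orders $k$ and $n-k$ contributes $\pi_k + \pi_{n-k}$ to the first sum in~$\Gamma(T)$. From Table~\ref{table:eps} we find
\[
  \Gamma(S_4) = 1, \qquad
  \Gamma(T) = \tfrac13\bigl(\ell_1(T) - 2\bigr) \ \text{ if } n = 5, \qquad
  \Gamma(T) = \tfrac23\bigl(2 - \ell_2(T)\bigr) \ \text{ if } n = 6.
\]
So $\DQ(T) \ge \frac13$ when $n \le 6$, except possibly if $n=6$ and $\ell_2(T) \ge 2$, which forces $T = S_{2,2,1}$. That tree has $\Gamma = 0$ and two limbs isomorphic to $S_{2,1,1}$, so
\[
  \DQ(S_{2,2,1}) \ge 2\DP(S_{2,1,1}) \ge 2 \cdot \tfrac14 \DQ(S_4) \ge \tfrac12 \, .
\]
We also treat $S_{2,2,2}$ separately. It is not favorable, and $\Gamma(S_{2,2,2}) = \frac{68}{15} + 4 - \frac{26}{3} = -\frac{2}{15}$. Hence
\[
  \DQ(S_{2,2,2}) \ge -\tfrac{2}{15} + 3\DP(S_{2,2,1}) \ge -\tfrac{2}{15} + 3 \cdot \tfrac15 \DQ(S_{2,1,1}) \ge \tfrac1{15} \, .
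\]

Now let $n \ge 7$ and $T \ne S_{2,2,2}$. If a limb is isomorphic to~$S_4$, then Lemma~\ref{lem:Gamma} finishes the proof. Otherwise every limb~$X$ that is not a path has order at least~$5$, and so $\DP(X) \ge \frac{1}{5(|X|-1)}$ by induction. By~\eqref{eq:DQ} and Lemma~\ref{lem:Gamma},
\[
  \DQ(T) \ge \tfrac15 \sigma(T) + \omega(T) - 0.272 .
\]
The following table gives lower bounds for the terms on the right.
\[
\begin{array}{cc|ccc}
  \ell_1(T) & n & \frac15\sigma(T) & \omega(T) & \omega(T) \text{ for favorable } T \\ \hline
  \ge 5 & \ge 7  & 0.200 & 0.085 & 0.283 \\
  4     & 7      & 0.200 & 0.464 & 0.464 \\
  4     & \ge 8  & 0.208 & 0.068 & 0.266 \\
  3     & 7      & 0.120 & 0.410 & 0.410 \\
  3     & 8,\,9  & 0.137 & 0.140 & 0.338 \\
  3     & \ge 10 & 0.160 & 0.140 & 0.318
\end{array}
\]
The bounds on~$\sigma$ come from Lemma~\ref{lem:sigma}. For the bounds on~$\omega$, a tree with $L$ legs has weight at least $0.017L$, and a favorable one has weight at least
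\[
  \min\bigl\{0.215 + 0.017(L-1),\ 0.106L,\ 0.356 + 0.017(L-2)\bigr\}.
\]
This gives the first and third rows. In the second row, at least two legs have length~$1$. In the fourth, $T$ is $S_{3,2,1}$ or $S_{4,1,1}$. In the last two rows some leg has length at least~$3$, so $\omega(T) \ge 0.106 + 2(0.017)$. A favorable tree in these rows has a leg of length~$1$ (weight at least $0.338$), or two legs of length~$3$ (weight at least $0.373$), or three legs of length at least~$3$ (weight at least $0.318$); the last possibility requires $n \ge 10$.

In each row $\frac15\sigma(T) + \omega(T)$ exceeds $0.272$, and it exceeds $0.472$ when $T$ is favorable. This completes the induction.
\end{proof}

\begin{remark}
The condition $n \ge 5$ is needed, since $\PP(S_4) = \PP(P_4) = \frac{7}{12}$.
\end{remark}

The upper bounds in the next statement are \cite[Theorem~4.10]{BL}. With Theorem~\ref{thm:semi}, they give the whole of \cite[Conjecture~4.9]{BL}.

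\begin{corollary}
Every tree $T$ of order~$n$ satisfies $\PP(P_n) \le \PP(T) \le \PP(S_n)$ and $\QQ(P_n) \le \QQ(T) \le \QQ(S_n)$. In particular, the minima of $\PP$ and of $\QQ$ over trees of order~$n$ both tend to $(1+\ee^{-2})/2$.
\end{corollary}

\section{Two random players}
\label{sec:random}

Suppose now that both players guess at random. Let $\RR(T,r)$ be the probability that the first player wins given that the target is~$r$, so that $\RR(T)$ is the mean of $\RR(T,r)$ over~$r$. For a tree of order~$n$, define
\[
  g(T,r) = 2\RR(T,r) - 1
  \qquad \text{and} \qquad
  f(T) = \sum_{r} g(T,r) = n\bigl(2\RR(T) - 1\bigr).
\]
Set $g(X,r) = 0$ when $r$ is not a vertex of~$X$. A correct first guess wins, and a wrong one passes the limb containing~$r$ to the opponent. Therefore
\begin{equation} \label{eq:onestep}
  n\, g(T,r) = 1 - \sum_X g(X,r)
  \qquad \text{and} \qquad
  n f(T) = n - \sum_X f(X),
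\end{equation}
where $r$ is any vertex of~$T$. In this notation, \cite[Theorems~5.1 and~5.2]{BL} state that
\begin{equation} \label{eq:known}
  f(S_n) = \tfrac1n \cdot \indicator{n \text{ is odd}} \quad (n \ge 1),
  \qquad
  f(P_n) = \tfrac13 \quad (n \ge 3).
\end{equation}

\subsection{A positive recurrence}

The rest of the section rests on the following identity.

\begin{lemma} \label{lem:positive}
If $T$ has order $n \ge 2$ and $r$ is a vertex of~$T$, then
\[
  \binom n2 g(T,r) = \sum_{\text{\rm cuts}} g(M,r)
  \qquad \text{and} \qquad
  \binom n2 f(T) = \sum_{\text{\rm cuts}} f(M).
\]
\end{lemma}

\begin{proof}
For each limb~$X$ of~$T$, equation~\eqref{eq:onestep} gives
\[
  |X| \, g(X,r) + \sum_{X' \text{ a limb of } X} g(X',r) = \indicator{r \in X} \, ;
\]
when $r \notin X$, every term is zero. Add these equations over all~$X$. Exactly one side of each edge contains~$r$, so the right sides sum to $n-1$.

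Choosing a limb~$X$ and an edge of~$X$ amounts to choosing an ordered pair $(e,e')$ of distinct edges of~$T$, with $X$ the side of~$e$ that contains~$e'$. The two sides of~$e'$ within~$X$ are the middle of $\{e,e'\}$ and the end at~$e'$. Thus the middle of each double cut occurs twice in the double sum. A given limb~$Y$ of~$T$ occurs as an end once for each edge~$e$ in the complementary limb, that is, $n-1-|Y|$ times. Adding the coefficient $|Y|$ from the first term, we find that every limb has the same total coefficient:
\[
  (n-1) \sum_X g(X,r) + 2\sum_{\text{cuts}} g(M,r) = n-1 .
\]
By~\eqref{eq:onestep}, the first sum equals $1 - n\,g(T,r)$. This proves the identity for~$g$, and summing over~$r$ proves the identity for~$f$.
\end{proof}

A first consequence is the fixed-target conjecture. The fairness of the game when the target is a leaf was already noted in \cite[Section~6.4]{BL}.

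\begin{theorem} \label{thm:fixed}
For every tree $T$ of order~$n$ and every vertex~$r$,
\[
  \frac12 \le \RR(T,r) \le \frac12 + \frac1{2n} \, .
\]
The lower bound is attained exactly when $r$ is a leaf or $T$ is an even star. The upper bound is attained at the center of an odd star.
\end{theorem}

\begin{proof}
We have $g(P_1,r) = 1$, so Lemma~\ref{lem:positive} and induction show that $g \ge 0$. Then~\eqref{eq:onestep} gives $g(T,r) \le 1/n$.

We determine the zeros of~$g$ by induction as well; let $n \ge 2$. A leaf of~$T$ is a leaf of every middle containing it, and every middle of an even star is an even star. So $g(T,r) = 0$ in the two stated cases. In every other case it suffices to find a middle in which $r$ has even degree, since all degrees in an even star are odd. If $\deg(r)$ is even, cut two edges at~$r$. If $\deg(r)$ is odd and at least~$3$, then some edge~$e$ is not incident with~$r$, because $T$ is not an even star. Cut~$e$ and an edge at~$r$ that does not lead toward~$e$.

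Finally, the leaves of an odd star contribute nothing to $f(S_n) = 1/n$, so $g = 1/n$ at its center.
\end{proof}

The maximality of paths follows almost as quickly.

\begin{theorem} \label{thm:upper}
If $T$ has order $n \ge 3$, then $f(T) \le \frac13$, with equality only for the path.
\end{theorem}

\begin{proof}
We use induction on~$n$. Let $m_k$ be the number of double cuts whose middle has order~$k$. Since $f(P_1) = 1$ and $f(P_2) = 0$, Lemma~\ref{lem:positive} gives
\begin{equation} \label{eq:upper}
  \binom n2 \bigl(1 - 3f(T)\bigr)
  = (n - 1 - 2m_1 + m_2) + \sum_{\substack{\text{cuts} \\ |M| \ge 3}} \bigl(1 - 3f(M)\bigr).
\end{equation}
Each term of the last sum is nonnegative by induction. Now $m_1$ is the number of vertices of degree~$2$. Let $h$ be the number of edges with both endpoints of degree~$2$. Each such edge is a middle, so $m_2 \ge h$. Also, $2m_1 - h$ counts the edges with at least one endpoint of degree~$2$. Hence $2m_1 - m_2 \le 2m_1 - h \le n-1$, and the right side of~\eqref{eq:upper} is nonnegative.

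Suppose that $T$ is not a path. If it has a leg of length~$1$, then the edge at that leaf has no endpoint of degree~$2$, so $2m_1 - h < n-1$. Otherwise, cutting off two leaves produces a middle that is not a path, and its term in~\eqref{eq:upper} is positive by induction.
\end{proof}

\subsection{Double stars}

The sharp lower bound is more delicate, in part because stars are not the only extremal trees. For positive integers $a$ and~$b$, the \emph{double star} $D_{a,b}$ is obtained by joining a center of~$S_a$ to a center of~$S_b$. These are the trees of order at least~$2$ and diameter at most~$3$.

\begin{lemma} \label{lem:double}
Let $n = a+b$. Then
\[
  f(D_{a,b}) =
  \begin{cases}
    \frac1n & \text{if $n$ is odd,} \\[2pt]
    \frac1{n-1} & \text{if $a$ and $b$ are even,} \\[2pt]
    \frac1{n-1} - \frac1{ab} & \text{if $a$ and $b$ are odd.}
  \end{cases}
\]
\end{lemma}

\begin{proof}
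If $a=1$ or $b=1$, this is~\eqref{eq:known}. Otherwise~\eqref{eq:onestep} reads
\[
  n f(D_{a,b}) = 2 - f(S_a) - f(S_b) - (a-1) f(D_{a-1,b}) - (b-1) f(D_{a,b-1}),
\]
and we use induction on~$n$. For even~$n$ the right side is $\frac{n}{n-1} - f(S_a) - f(S_b)$, as required. For odd~$n$, say with $a$ odd, it is
\[
  2 - \frac1a - \frac{a-1}{n-2} - (b-1)\Bigl( \frac{1}{n-2} - \frac{1}{a(b-1)} \Bigr) = 1. \qedhere
\]
\end{proof}

\subsection{General trees}

For even~$n$, the inequality $f(T) \ge f(S_n) = 0$ is contained in Theorem~\ref{thm:fixed}. To handle odd~$n$, our induction also needs a positive bound for even trees other than stars.

\begin{theorem} \label{thm:lower}
Let $T$ be a tree of order~$n$.
\begin{enumerate}[(a)]
\item If $n$ is odd, then $f(T) \ge \frac1n$, with equality if and only if $T$ has diameter at most~$3$.
\item If $n$ is even and $T$ has an even limb, then $f(T) \ge \frac{n+2}{3n(n-1)}$.
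\item If $n$ is even and $T$ is not a star, then $f(T) \ge \frac{1}{3(n-2)}$.
\end{enumerate}
\end{theorem}

We prepare for the proof with two lemmas. From now on, each limb is rooted at the endpoint of the edge that defines it. If $X$ is a rooted tree and $v$ is a nonroot vertex, let $X_v$ be the subtree consisting of~$v$ and its descendants, rooted at~$v$, and let $X^v$ be the tree that remains when $X_v$ is removed. Define
\[
  s(X) = \sum_{v \ne \text{root}} f(X^v),
\]
which is nonnegative by Theorem~\ref{thm:fixed}. Call a nonroot vertex~$v$ \emph{even} or \emph{odd} according to the parity of~$|X_v|$. Call $X$ a \emph{centered star} if every nonroot vertex is a child of the root; this includes the one-vertex tree.

\begin{lemma} \label{lem:identities}
If $T$ has order $n \ge 2$, then
\begin{equation} \label{eq:edges}
  n(n-1) f(T) = \sum_X s(X),
\end{equation}
and for every number~$k$,
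\begin{equation} \label{eq:cuts}
  (n-2-k) \binom n2 f(T) = \sum_{\text{\rm cuts}} \Bigl( (|M| - k) f(M) + s(Y) + s(Z) \Bigr).
\end{equation}
\end{lemma}

\begin{proof}
If $X$ is a side of~$e$, then the trees $X^v$ are the middles of the double cuts $\{e,e'\}$ with $e'$ in~$X$. So each double cut contributes $f(M)$ to $s(X)$ for exactly two limbs~$X$, the complements of its ends $Y$ and~$Z$. With Lemma~\ref{lem:positive}, this gives~\eqref{eq:edges}. Since a limb~$X$ is an end of $n-1-|X|$ double cuts, the same observation gives
\[
  \sum_{\text{cuts}} \bigl( s(Y) + s(Z) \bigr)
  = \sum_X (n-1-|X|) \, s(X)
  = \sum_{\text{cuts}} \bigl( |Y| + |Z| - 2 \bigr) f(M).
\]
Now use $|M| + |Y| + |Z| = n$ and Lemma~\ref{lem:positive} to obtain~\eqref{eq:cuts}.
\end{proof}

\begin{lemma} \label{lem:s}
Let $X$ be a rooted tree of order~$x$, and assume that Theorem~\ref{thm:lower} holds for all trees of order less than~$x$.
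\begin{enumerate}[(a)]
\item If $x$ is even, then $s(X) \ge \frac23$. If moreover every nonroot vertex is odd, then $s(X) \ge 1$, with equality only if $X$ is a centered star.
\item If $x$ is odd and $X$ is not a centered star, then $s(X) \ge \frac13$.
\item If $x$ is even, then
\[
  \sum_{v \text{ \rm even}} \Bigl( |X^v| f(X^v) + s(X_v) - 1 \Bigr) \ge 0,
\]
where the sum is over the even nonroot vertices.
\end{enumerate}
\end{lemma}

\begin{proof} \
\begin{enumerate}[(a)]

\item
Let there be $\alpha$ odd and $\beta$ even nonroot vertices, so $\alpha + \beta = x-1$. The root has an odd child, and so does every even nonroot vertex. Hence $\alpha \ge \beta + 1$. If $v$ is odd, then $X^v$ is odd and $f(X^v) \ge 1/|X^v| \ge 1/(x-1)$.

If $v$ is even, then $X^v$ is even, and its vertices have the same parities as in~$X$. An even star, however it is rooted, has no even nonroot vertex. So if $X^v$ is a star, then all even nonroot vertices of~$X$ lie in~$X_v$. This holds for at most one even~$v$, and every other even~$v$ satisfies $f(X^v) \ge \frac{1}{3(x-1)}$. Consequently
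\[
  (x-1) \, s(X) \ge \alpha + \tfrac13(\beta - 1) \ge \tfrac23 (\alpha + \beta).
\]
If $\beta = 0$, then $s(X) \ge \sum_v 1/|X^v| \ge 1$, and equality forces $|X_v| = 1$ for every nonroot~$v$.

\item
If the root has only one child~$v$, then $s(X) \ge f(X^v) = 1$. Otherwise the root~$r$ has distinct children $u$ and~$w$ such that $w$ has a child~$w'$, and $x \ge 5$. Unless $v \in \{u,w,w'\}$, the tree $X^v$ contains the path $u,r,w,w'$ and is not a star. If $X^{w'}$ is a star, then its center is~$r$, and $X^w$ has exactly one vertex fewer. Thus $X^v$ is an even star for at most two vertices~$v$.

For each of the other nonroot vertices, of which there are at least $x-3$, the order~$m$ of~$X^v$ satisfies $3 \le m \le x-1$. Since $\frac1m \ge \frac{1}{3(m-2)}$, we have $f(X^v) \ge \frac{1}{3(m-2)} \ge \frac{1}{3(x-3)}$ for either parity of~$m$. Summing gives $s(X) \ge \frac13$.

\item
If $v$ is even and $X^v$ is not a star, then $|X^v| f(X^v) \ge \frac13$, and the term of~$v$ is nonnegative by part~(a). As shown in that part, at most one even vertex~$v$ remains. Its term is $s(X_v) - 1 \ge -\frac13$, and is nonnegative if no even vertex lies strictly below~$v$. Otherwise, choose an even vertex~$v'$ strictly below~$v$ with no even vertex strictly below it. Then $s(X_{v'}) \ge 1$ and $X^{v'}$ is not a star. So the term of~$v'$ is at least $\frac13$, which offsets the term of~$v$.
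\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We prove the three parts together by induction on~$n$. They are clear for $n \le 2$. Let $n \ge 3$; by the induction hypothesis, Lemma~\ref{lem:s} applies to every limb of~$T$.

\medskip
\emph{Case 1: $n$ is odd.}
Taking $k=0$ in~\eqref{eq:cuts} gives
\begin{equation} \label{eq:odd}
  \binom{n-1}{2} \bigl( n f(T) - 1 \bigr) = \sum_{\text{cuts}} \Bigl( |M| f(M) + s(Y) + s(Z) - 1 \Bigr).
\end{equation}
A term with odd middle is at least $s(Y) + s(Z) \ge 0$, by induction. If the middle is even, then one end, say~$Y$, is even and the other end~$Z$ is odd. The complement~$X$ of~$Z$ is an even limb, and $Y = X_v$ and $M = X^v$ for an even nonroot vertex~$v$ of~$X$. This is a bijection between the double cuts with even middle and such pairs $(X,v)$. By Lemma~\ref{lem:s}(c), the terms belonging to any one~$X$ have nonnegative sum. Hence $f(T) \ge 1/n$.

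Equality holds for double stars by Lemma~\ref{lem:double}. Conversely, suppose that equality holds. Then every term of~\eqref{eq:odd} with odd middle vanishes, as does the sum in Lemma~\ref{lem:s}(c) for every even limb. Let $B$ be an even limb of least order, defined by the edge~$e$, and let $A$ be the other side of~$e$. Every nonroot vertex of~$B$ is odd. Cutting $e$ and the edge at a nonroot leaf of~$B$ gives an odd middle with $A$ as an end. So $s(A) = 0$, and $A$ is a centered star by Lemma~\ref{lem:s}(b).

If $|A| = 1$, then the even side of every edge has order $n-1$, and $T$ is a star. Otherwise let $X$ be the limb obtained from~$T$ by deleting a leaf of~$A$. Its only even nonroot vertex~$v$ is the root of~$B$, and $X^v$ is an even star. The sum in Lemma~\ref{lem:s}(c) is thus $s(B) - 1$. So $s(B) = 1$, the limb $B$ is a centered star by Lemma~\ref{lem:s}(a), and $T$ is a double star. This proves~(a).

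\medskip
\emph{Case 2: $n$ is even and $T$ has an even limb.}
Some edge has two even sides, which together contribute at least $\frac43$ to~\eqref{eq:edges}. No edge has two sides that are both odd centered stars, since every limb of such a tree is odd. By Lemma~\ref{lem:s}, the sides of each of the other $n-2$ edges therefore contribute at least $\frac13$. Hence $n(n-1) f(T) \ge (n+2)/3$, which is~(b). Part~(c) follows in this case because $(n+2)(n-2) \ge n(n-1)$ for $n \ge 4$.

\medskip
\emph{Case 3: $n$ is even, every limb is odd, and $T$ is not a star.}
Here every middle is even. Every degree is odd, because deleting a vertex leaves odd components of odd total order. If $T = D_{a,b}$, then $a$ and~$b$ are odd and at least~$3$, so $n \ge 6$ and $ab \ge 3(n-3)$. Lemma~\ref{lem:double} gives
\[
  (n-1) f(T) \ge 1 - \frac{n-1}{3(n-3)} \ge \frac49 > \frac5{12} \ge \frac{n-1}{3(n-2)} \, .
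\]
We may therefore assume that $T$ has diameter at least~$4$, and in particular that $n > 4$.

Define the \emph{surplus} of a double cut to be $(|M|-2) f(M) + s(Y) + s(Z) - \frac13$. Since
\[
  \frac{n-4}{n-2} \binom n2 = \binom{n-1}{2} - \frac{2(n-1)}{n-2} \, ,
\]
equation~\eqref{eq:cuts} with $k=2$ shows that (c) is equivalent to
\begin{equation} \label{eq:surplus}
  \text{total surplus} \;\ge\; -\frac{2(n-1)}{3(n-2)} \;=\; -1 + \frac{n-4}{3(n-2)} \, .
\end{equation}
Every surplus is at least $-\frac13$. By induction and Lemma~\ref{lem:s}(b), a surplus is nonnegative unless $M$ is a star and both ends are centered stars. Call such a double cut \emph{poor}. If there are at most two poor double cuts, then~\eqref{eq:surplus} holds, so assume that there are at least three.

For a poor double cut, all degrees are odd both in~$M$ and in~$T$. Its two edges must therefore meet~$M$ at the same vertex~$y$. Every vertex of~$T$ is then within distance~$2$ of~$y$. So $T$ has diameter~$4$ and $y$ is its unique center. In particular, every poor double cut consists of two edges at this same vertex~$y$. The components of $T \smallsetminus y$ are centered stars, and at least two of them have more than one vertex.

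If $\deg(y) \ge 5$, then $y$ is the center of the star~$M$. The ends must then be precisely the components of $T \smallsetminus y$ with more than one vertex, so there is only one poor double cut. Hence $\deg(y) = 3$, and there are exactly three poor double cuts. By~\eqref{eq:surplus}, it suffices to find other double cuts whose surpluses sum to at least $\frac{n-4}{3(n-2)}$. Let the components of $T \smallsetminus y$ be $A$, $B$, $C$, with odd orders $a \ge b \ge c$, where $b \ge 3$.

If $c = 1$, cut the edge from $y$ to~$B$ and the edge at a leaf of~$A$. The middle is $D_{a-1,2}$, so by Lemma~\ref{lem:double} the surplus is at least $\frac{a-1}{a} - \frac13 \ge \frac13$. This is enough.

If $c \ge 3$, then $n \ge 10$. Cut off two leaves that lie in different components. The numbers $a-1$, $b-1$, $c-1$ are at least~$2$ and sum to $n-4$, so the number of such double cuts is
\[
  (a-1)(b-1) + (a-1)(c-1) + (b-1)(c-1) \ge 12 + 4(n-10) = 4(n-7).
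\]
Each has a middle of order $n-2$ with an even limb. By part~(b) of the induction hypothesis, its surplus is at least
\[
  \frac{(n-4) \, n}{3(n-2)(n-3)} - \frac13 = \frac{n-6}{3(n-2)(n-3)} \, .
\]
Since $2(n-7) \ge n-4$ and $2(n-6) \ge n-3$, these surpluses sum to at least $\frac{n-4}{3(n-2)}$. This proves~\eqref{eq:surplus} and completes the induction.
\end{proof}

Translating Theorems~\ref{thm:upper} and~\ref{thm:lower} back into probabilities, with the help of~\eqref{eq:known}, we obtain \cite[Conjecture~5.3]{BL} together with its cases of equality. (For $n \le 2$ there is only one tree of order~$n$.)

\begin{corollary} \label{cor:random}
Every tree $T$ of order $n \ge 3$ satisfies
\[
  \frac12 + \frac{1}{2n^2} \cdot \indicator{n \text{ \rm is odd}}
  = \RR(S_n) \le \RR(T) \le \RR(P_n) = \frac12 + \frac1{6n} \, .
\]
The maximum is attained only by the path. For even~$n$ the minimum is attained only by the star, and for odd~$n$ it is attained exactly by the trees of diameter at most~$3$.
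\end{corollary}

\section{Further questions}
\label{sec:questions}

\subsection{Random trees}

Boppana and Lewis ask for the limiting distribution of the winning probability on a uniformly random labeled tree \cite[Section~6.2]{BL}. For two random players, Corollary~\ref{cor:random} shows that the limit is a point mass at~$\frac12$. The question remains interesting for the rescaled advantage $f(T) \in [0,\frac13]$. Does it converge in probability to a constant? The same may be asked of $\PP(T)$ and~$\QQ(T)$.

\subsection{More than two players}

With a fixed target, random play is a vertex version of the cutting process of Meir and Moon~\cite{MM}, and Theorem~\ref{thm:fixed} says that the total number of guesses is odd with probability between $\frac12$ and $\frac12 + \frac1{2n}$. With $k \ge 3$ random players, the winner is determined by this number modulo~$k$. Which trees make that residue least uniform, and is there an analogue of Lemma~\ref{lem:positive}?

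\end{document}
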